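# A demiclosedness principle for the powers of an asymptotically nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive mapping with a fixed point on a closed convex subset of a uniformly convex and uniformly smooth Banach space. Assume that the duality mapping is weakly sequentially continuous, or that the space is uniformly curved, as is every $L^p$ with $1<p<\infty$. We prove that every bounded sequence with $x_n-T^nx_n\to0$ has a subsequence converging weakly to a fixed point of $T$. No asymptotic regularity and no summability condition is required. When the duality mapping is weakly sequentially continuous, it follows that the implicit approximants of Lim and Xu converge strongly in density to a fixed point, for every anchor, exactly when all periodic points of $T$ are fixed. The principle fails for a linear isometry of a reflexive space.

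**Keywords:** asymptotic fixed point; asymptotically nonexpansive mapping; demiclosedness principle; periodic point; uniformly curved space

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space that is uniformly convex and uniformly smooth, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to C$ is *asymptotically nonexpansive* [1] if there are $k_n\ge1$ with $k_n\to1$ and

$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1.$$

We write $F(T)$ for its fixed point set and $P(T)=\bigcup_{q\ge1}F(T^q)$ for its set of periodic points. Iterations for such mappings are built from the powers $T^n$, and what they give directly is

$$\|x_n-T^nx_n\|\to0. \tag{1.1}$$

The problem is to decide whether (1.1) alone leads to a fixed point.

Wang and Song [2] call $p$ an *asymptotic fixed point* of $T$ if some sequence satisfying (1.1) converges weakly to $p$. They denote the set of such points by $\widetilde F(T)$, and they make $\widetilde F(T)=F(T)\neq\emptyset$ part of the definition of a relatively asymptotically nonexpansive mapping. Thus it is not clear from the definition that their class contains even the nonexpansive mappings with a fixed point in a Hilbert space.

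**Remark 1.1** The proof of [2, Theorem 2.1] applies this condition to a subsequence. Read in that way, it fails for every nontrivial rotation of the plane, since $T^{n_i}v\to v$ for suitable $n_i$. Any positive result must therefore use the arithmetic of the exponents.

A set $D\subset\mathbb N$ has *density* $d$ if $|D\cap[1,n]|/n\to d$. We say that $x_n\to z$ *in density* if $\{n:\|x_n-z\|\ge\varepsilon\}$ has density zero for each $\varepsilon>0$.

Let $\Delta_E(\varepsilon)$ be the supremum of the norms of $A\otimes I_E:L^2(\mu;E)\to L^2(\nu;E)$ over all scalar operators $A$ that are contractions on $L^1$ and $L^\infty$ and have norm at most $\varepsilon$ on $L^2$. Following Pisier [3], $E$ is *uniformly curved* if $\Delta_E(\varepsilon)\to0$ as $\varepsilon\to0$.

**Remark 1.2** Hilbert spaces, $L^p$ spaces and Schatten classes with $1<p<\infty$ are uniformly curved, and so are their subspaces and quotients [3].

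The demiclosedness principle of Browder [4], its extension by Xu [5] and a recent random version [6] all require $x_n-Tx_n\to0$. This is usually deduced from (1.1) together with $x_{n+1}-x_n\to0$. Otherwise it is assumed, as by Lim and Xu [7], or obtained by replacing $T^n$ with Cesàro means, as by Shioji and Takahashi [8]. In this paper we work with (1.1) alone, in the spaces used in [2] and in uniformly curved spaces.

The main tool is Lemma 1.7: near a common fixed point, commuting nonexpansive mappings act linearly, to first order, on sums of recurrent points. Several supporting ideas come from earlier work. Contraction semigroups act by affine isometries on recurrent sets in [9], and distances to fixed points are differentiated along segments in [10]. Lemma 1.9 is modelled on Lafforgue's averages over lines [11]. The induction in Step 3 below is the Blum–Hanson argument of [12, 13].

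We need three known results.

**Lemma 1.3** [1, 5, 14] *If $S:C\to C$ is asymptotically nonexpansive, then $F(S)$ is closed and convex. If $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$.*

In particular, $P(T)$ is convex.

**Lemma 1.4** [7] *If $J$ is weakly sequentially continuous and $y_n\rightharpoonup y$, then $\|y_n-z\|^2-\|y_n-y\|^2\to\|y-z\|^2$ for every $z\in E$.*

**Lemma 1.5** [15] *Let $V$ be a power bounded linear operator on a reflexive space $Y$.*

(a) *The Cesàro means of $V$ converge strongly to the projection onto $F(V)$ along $\overline{(I-V)Y}$. If $V$ is an invertible isometry, those of $V^{-1}$ have the same limit.*

(b) *The complexification of $Y$ is the direct sum of the closed span of the eigenvectors with unimodular eigenvalues and the subspace of weakly mixing vectors. Here $u$ is weakly mixing if $n^{-1}\sum_{i\le n}|\langle V^iu,f\rangle|\to0$ for every functional $f$.*

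Next we fix notation for ultrapowers [16]. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The ultrapower $E_{\mathcal U}\supset E$ is uniformly convex and uniformly smooth, its duality mapping acts coordinatewise, and $\Delta_{E_{\mathcal U}}=\Delta_E$. Let $C_{\mathcal U}$ consist of the classes $[y_n]$ of bounded sequences in $C$, and let $\pi[y_n]\in E$ be the weak limit of $y_n$ along $\mathcal U$.

This weak limit and any finitely many scalar limits along $\mathcal U$ are attained along one subsequence, because the $y_n$ span a separable reflexive space. Hence Lemmas 1.3 and 1.4, and weak sequential continuity of $J$, apply to limits along $\mathcal U$.

If $T$ is asymptotically nonexpansive and $T0=0$, then $T$ acts coordinatewise on $C_{\mathcal U}$. For integers $a\ge1$ and $b\in\mathbb Z$, put

$$T^{aN+b}[y_n]=[T^{an+b}y_n]. \tag{1.3}$$

These mappings are nonexpansive and form a commutative semigroup.

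For the next two lemmas, let $X$ be uniformly convex and uniformly smooth, and let $K\subset X$ be convex with $0\in K$. Let $\mathcal S$ be a commutative semigroup of nonexpansive self-mappings of $K$ that fix $0$.

- A point $x\in K$ is *recurrent* if for each $R\in\mathcal S$ there is $R'\in\mathcal S$ with $R'Rx=x$. Then $Rx$ is recurrent and $\|Rx\|=\|x\|$.
- A convex set $G$ with $0\in G\subset K$ is *rigid* if each $R\in\mathcal S$ maps it isometrically onto itself. By strict convexity, $R|_G$ is then affine, so it extends to an invertible linear isometry of the closed span of $G$.

For the semigroup (1.3) and $m\ge0$, the closed convex set $G_m=F(T^{N+m})$ is rigid and consists of recurrent points. Indeed, $T^{aN+b}$ has the nonexpansive inverse $T^{N+(a+1)m-b}$ on $G_m$. On this set $T$ coincides with $T^{N+m+1}$, so it extends to an invertible linear isometry $U_m$ of the closed span, and

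$$T^{aN+b}=U_m^{\,b-am}\quad\text{on }G_m. \tag{1.4}$$

**Lemma 1.6** *If $x$ is recurrent and $y$ lies in a rigid set, then $\langle Ry,JRx\rangle=\langle y,Jx\rangle$ for all $R\in\mathcal S$.*

*Proof* For $0\le t\le1$ we have $\|Rx-tRy\|^2\le\|x-ty\|^2$, with equality at $t=0$. Differentiating gives

$$\langle Ry,JRx\rangle\ge\langle y,Jx\rangle. \tag{1.5}$$

Choose $R'$ so that $A=R'R$ fixes $x$. By (1.5), the bounded sequence $\langle A^jy,Jx\rangle$, $j\in\mathbb Z$, is nondecreasing. Its limits at $+\infty$ and $-\infty$ are its two Cesàro limits, and these agree by Lemma 1.5(a). So the sequence is constant. Using (1.5) twice,

$$\langle y,Jx\rangle\le\langle Ry,JRx\rangle\le\langle Ay,Jx\rangle=\langle y,Jx\rangle.\qquad\square$$

**Lemma 1.7** *Let $x_1,\dots,x_k$ be recurrent points, each lying in some rigid set, and let $R\in\mathcal S$. Then*

$$\lim_{t\downarrow0}\frac1t\,R\Big(t\sum_{i}x_i\Big)=\sum_iRx_i.$$

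*Consequently, for a second such family $x_1',\dots,x_k'$,*

$$\Big\|\sum_i(Rx_i-Rx_i')\Big\|\le\Big\|\sum_i(x_i-x_i')\Big\|. \tag{1.6}$$

*Proof* The case $k=1$ is clear, and we use induction. Put $x=x_k$, $u=\sum_{i<k}x_i$, $u'=\sum_{i<k}Rx_i$ and $h_t=t^{-1}R(t(u+x))$ for $0<t\le1/k$. Since $\|h_t-t^{-1}R(tu)\|\le\|x\|$, the induction hypothesis gives

$$\limsup_{t\downarrow0}\|h_t-u'\|\le\|Rx\|.$$

On the other hand,

$$\|Rx\|^2-2t\langle h_t,JRx\rangle\le\|Rx-th_t\|^2\le\|x-t(u+x)\|^2=\|x\|^2-2t\langle u+x,Jx\rangle+o(t).$$

Lemma 1.6 gives $\langle u,Jx\rangle=\langle u',JRx\rangle$. Hence $\liminf_{t\downarrow0}\langle h_t-u',JRx\rangle\ge\|Rx\|^2$. Uniform convexity now yields $h_t-u'\to Rx$. Inequality (1.6) follows because $R$ is nonexpansive. □

**Lemma 1.8** *Let $X$ be uniformly convex and uniformly smooth. Let $S$ be an asymptotically nonexpansive self-mapping of a closed convex set $K\subset X$ with $S0=0$. Suppose that $S$ maps a convex set $G$, with $0\in G\subset K$, isometrically onto itself. Let $\mathcal V$ be a free ultrafilter, and let $\{z_n\}\subset K$ be bounded with $\lim_{\mathcal V}\|z_n-S^nz_n\|=0$. Then, for $y\in G$ and $j\ge1$,*

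$$\lim_{\mathcal V}\langle S^{jn}y-y,Jz_n\rangle=0,\qquad \lim_{\mathcal V}\langle Sy,JSz_n\rangle=\lim_{\mathcal V}\langle y,Jz_n\rangle.$$

*Proof* For the semigroup $\{S^{aN+b}\}$ on $K_{\mathcal V}$, the set $G_{\mathcal V}$ is rigid. The points $z=[z_n]$ and $Sz$ are fixed by $S^N$, hence recurrent. Lemma 1.6 with $R=S^{jN}$ gives the first formula. With $R=S^{N+1}$ and then $R=S^N$, it gives

$$\langle y,Jz\rangle=\langle S^{N+1}y,JSz\rangle=\langle Sy,JSz\rangle.\qquad\square$$

**Lemma 1.9** *Let $m_1,\dots,m_k$ be distinct integers whose nonzero differences divide $Q\ge1$. Let $g_i:\mathbb Z\to X$ satisfy $\|g_i(j)\|\le1$ and*

$$\lim_{M\to\infty}\ \sup_j\Big\|\frac1M\sum_{l=1}^Mg_i(j+lQ)\Big\|=0.$$

*Then*

$$\inf_{a\ge1,\ b\in\mathbb Z}\Big\|\frac1k\sum_{i=1}^kg_i(am_i+b)\Big\|\le2\Delta_X(2/\sqrt k).$$

*Proof* On functions on $\mathbb Z^2$, let $P_0$ average the translations by $l(0,Q)$, $1\le l\le M$. Let $P_i$ average the translations by $l(1,-m_i)$, $1\le l\le M'$. Define

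$$A(f_1,\dots,f_k)=\frac1{2k}\sum_{i=1}^kP_i(I-P_0)f_i.$$

Give $\mathbb Z^2$ counting measure and $\{1,\dots,k\}$ the uniform probability. Then $A$ is a contraction on $L^1$ and on $L^\infty$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\|A\|_{2\to2}^2\le\frac1{4k}\sup_{\theta\in(\mathbb R/\mathbb Z)^2}\ \sum_{i=1}^k|\widehat P_i(\theta)|^2\,|1-\widehat P_0(\theta)|^2.$$

If at most one index has $|\widehat P_i(\theta)|\ge k^{-1/2}$, the sum is at most $8$. Suppose that two indices $i\neq i'$ have this property. Then $\theta_1-m_i\theta_2$ and $\theta_1-m_{i'}\theta_2$ are within $\sqrt k/M'$ of $\mathbb Z$, so $Q\theta_2$ is within $2Q\sqrt k/M'$ of $\mathbb Z$. For fixed $M$ and large $M'$, this gives $|1-\widehat P_0(\theta)|\le k^{-1/2}$, and the sum is at most $1$. Thus $\|A\|_{2\to2}\le2/\sqrt k$.

Put $f_i(a,b)=g_i(am_i+b)$, so that $P_if_i=f_i$. Apply $A\otimes I_X$ to the restrictions of these functions to $[1,n]^2$, extended by zero. The input has norm at most $n$. At all but $O(n)$ points of the square, the output equals $(2k)^{-1}\sum_i(f_i-P_0f_i)$. Letting $n\to\infty$, we obtain

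$$\inf_{a\ge1,\ b\in\mathbb Z}\Big\|\frac1k\sum_i(f_i-P_0f_i)(a,b)\Big\|\le2\Delta_X(2/\sqrt k).$$

Finally, $P_0f_i\to0$ uniformly as $M\to\infty$. □

## 2 Main results

**Theorem 2.1** *Let $E$ be a uniformly convex and uniformly smooth Banach space satisfying one of the following conditions:*

(H1) *$J$ is weakly sequentially continuous;*

(H2) *$E$ is uniformly curved.*

*Let $C\subset E$ be closed and convex, and let $T:C\to C$ be asymptotically nonexpansive with $F(T)\ne\emptyset$. Let $\{x_n\}\subset C$ be bounded with $\|x_n-T^nx_n\|\to0$. Then:*

(a) *for every weakly open set $W\supset\overline{P(T)}$, the set $\{n:x_n\notin W\}$ has density zero;*

(b) *some subsequence of $\{x_n\}$ converges weakly to a fixed point of $T$;*

(c) *if $x_n\rightharpoonup p$, then $Tp=p$. Hence $\widetilde F(T)=F(T)$.*

*Proof* After a translation, $T0=0$. Fix $B>0$ with $\|x_n\|\le B$ for all $n$. Call an ultrafilter *thick* if it contains every set of density one. A set belongs to some thick ultrafilter exactly when it has positive upper density. So (a) follows from the claim

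$$p:=\operatorname{w-lim}_{\mathcal U}x_n\in\overline{P(T)}\quad\text{for every thick }\mathcal U. \tag{2.1}$$

Step 1 proves this under (H2), Steps 2 and 3 prove it under (H1), and Step 4 deduces (b) and (c).

**Step 1. Proof of (2.1) under (H2).** Suppose that (2.1) fails. By separation, there are $f\in E^*$ with $\|f\|=1$ and $c>\sup f(P(T))$ such that $D=\{n:f(x_n)\ge c\}$ has positive upper density.

Fix $k$. For large $L$, infinitely many intervals of length $L$ contain at least $k$ elements of $D$. Hence there are distinct $m_1,\dots,m_k\ge0$ such that

$$n+m_1,\ \dots,\ n+m_k\in D$$

for infinitely many $n$. Take a free ultrafilter $\mathcal V$ containing this set of $n$, and work in $E_{\mathcal V}$.

By (1.1), $\xi_i=[x_{n+m_i}]$ belongs to $G_{m_i}$. Let $Q$ be a positive common multiple of the nonzero differences of the $m_i$. By Lemma 1.5(a), the Cesàro means of $U_{m_i}^Q$ at $\xi_i$ converge to a point $e_i\in G_{m_i}$ with $T^Qe_i=e_i$. Put $w_i=\xi_i-e_i$, so that $\|w_i\|\le2B$.

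Let $a\ge1$ and $b\in\mathbb Z$. By (1.4), the single mapping $R=T^{aN-b}$ sends $U_{m_i}^{am_i+b}\xi_i$ to $\xi_i$, and $U_{m_i}^{am_i+b}e_i$ to $e_i$, for every $i$. Therefore (1.6) gives

$$\Big\|\sum_iw_i\Big\|\le\Big\|\sum_iU_{m_i}^{\,am_i+b}w_i\Big\|.$$

The functions $g_i(j)=U_{m_i}^jw_i/(2B)$ satisfy the hypotheses of Lemma 1.9. Taking the infimum over $a$ and $b$, we get

$$\Big\|\frac1k\sum_i(\xi_i-e_i)\Big\|\le4B\,\Delta_E(2/\sqrt k).$$

Now $f(\pi\xi_i)\ge c$, while $\pi e_i\in F(T^Q)$ by Lemma 1.3. Hence

$$c\le\sup f(P(T))+4B\,\Delta_E(2/\sqrt k).$$

This is impossible for large $k$.

**Step 2. Under (H1), $T$ is linear along the orbit of $p$.** Work in $E_{\mathcal U}$, and write $G=G_0$ and $U=U_0$. Then $[x_n]\in G$ and $\pi[x_n]=p$.

Let $y=[y_n]\in G$. Apply the second formula of Lemma 1.8 with $X=E_{\mathcal U}$, $S=T$, $\mathcal V=\mathcal U$ and $z_n=y_n\in E$. For $z\in E$ and $v\in E_{\mathcal U}$ we have $\langle v,Jz\rangle=\langle\pi v,Jz\rangle$. So that formula and (H1) give

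$$\|\pi Uy\|=\|\pi y\|. \tag{2.2}$$

By Lemma 1.4,

$$\|v-z\|^2=\|v-\pi v\|^2+\|\pi v-z\|^2,\qquad v\in E_{\mathcal U},\ z\in E. \tag{2.3}$$

Taking $z=0$ and using (2.2), we see that $\|y-\pi y\|$ is invariant under $U$ on $G$. Next take $v=U^iy$ and $z=T^i\pi y$ in (2.3). Since $\|v-z\|\le k_i\|y-\pi y\|$, it follows that

$$\|\pi U^iy-T^i\pi y\|^2\le(k_i^2-1)\|y\|^2.$$

Apply this to $U^{-i}y$, with the exponents $i$ and $i+1$. As $i\to\infty$, we obtain $T^i\pi U^{-i}y\to\pi y$ and $T^{i+1}\pi U^{-i}y\to\pi Uy$. By continuity of $T$,

$$T\pi y=\pi Uy,\qquad y\in G. \tag{2.4}$$

Thus $T$ is affine on the invariant convex set $H=\pi(G)$, which contains $0$ and $p$. Every vector in the span of $H$ is a multiple of a difference of two points of $H$. Hence $T|_H$ extends to a linear operator $V$ with $\|V^n\|\le k_n$.

We consider $V$ on the closed span $Y$ of $\{T^ip:i\ge0\}$. It agrees with $T$ on the closed convex hull of this orbit. Moreover, $\|T^ip\|=\|p\|$ by (2.2) and (2.4).

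Now use the first formula of Lemma 1.8, with $z_n=x_n$ and an arbitrary free ultrafilter $\mathcal V$. Together with (2.4), it gives

$$\lim_{n\to\infty}\langle V^{jn}h-h,Jx_n\rangle=0,\qquad j\ge1, \tag{2.5}$$

for $h\in H$. By linearity and power boundedness, (2.5) holds for all $h\in Y$.

**Step 3. Proof of (2.1) under (H1).** Let $\Pi_l$ be the mean ergodic projection of $V^{l!}$. These projections are uniformly bounded. They annihilate weakly mixing vectors, and also unimodular eigenvectors whose eigenvalue is not a root of unity. Every other unimodular eigenvector is fixed by $\Pi_l$ for large $l$.

By Lemma 1.5(b), the limit $q=\lim_l\Pi_lp$ therefore exists. Each $\Pi_lp$ is a periodic point in the closed convex hull of the orbit of $p$, so

$$q\in\overline{P(T)},\qquad\|q\|\le\|p\|.$$

The vector $r=p-q$ lies in the closed span of the weakly mixing vectors and of the real parts of eigenvectors whose eigenvalue $\lambda$ is unimodular and not a root of unity.

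We claim that

$$\lim_{K\to\infty}\ \limsup_{M\to\infty}\ \frac1M\sum_{n=1}^M\Big\|\frac1K\sum_{j=0}^{K-1}V^{jn}r\Big\|=0. \tag{2.6}$$

The vectors satisfying (2.6) form a closed subspace, so it suffices to check the two kinds of generators. For an eigenvector, observe that the mean over $n$ of $|K^{-1}\sum_{j<K}\lambda^{jn}|^2$ is $1/K$.

Let $u$ be weakly mixing. Since $Y^*$ is separable, $V^nu\rightharpoonup0$ along a set of density one. Fix $K$. Then there is a set of density one along which $V^{jn}u\rightharpoonup0$ for all $1\le j\le K$. Put $s_l(n)=\sum_{j<l}V^{jn}u$. Along that set, for $l<K$,

$$s_{l+1}(n)=u+V^ns_l(n),\qquad V^ns_l(n)\rightharpoonup0.$$

Lemma 1.4 and $\|V^n\|\le k_n$ give

$$\limsup\|s_{l+1}(n)\|^2\le\|u\|^2+\limsup\|s_l(n)\|^2.$$

Hence $\limsup\|s_K(n)/K\|\le\|u\|/\sqrt K$ along that set. This proves (2.6).

By (2.5), for each fixed $K$,

$$|\langle r,Jx_n\rangle|\le B\Big\|\frac1K\sum_{j<K}V^{jn}r\Big\|+o(1).$$

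So (2.6) shows that $\langle r,Jx_n\rangle\to0$ in density. Since $\mathcal U$ is thick, (H1) gives $\langle r,Jp\rangle=0$, that is, $\langle q,Jp\rangle=\|p\|^2$. As $\|q\|\le\|p\|$, strict convexity forces $q=p$. This proves (2.1).

**Step 4. From periodic points to fixed points.** The sets $\{n:n\equiv1\pmod{l!}\}$ are nested and have positive density. So some thick ultrafilter $\mathcal U$ contains all of them. Let $x=[x_n]\in G_0$ and $p=\pi x$. By (2.1), $p\in\overline{P(T)}$.

Every $q\in P(T)$ is recurrent for the semigroup (1.3), and $T^Nq=Tq$ by the choice of $\mathcal U$. Hence $\|Tq\|=\|q\|$. Lemma 1.6, applied to the recurrent point $q$ and the point $x$ of the rigid set $G_0$, gives

$$\langle p,JTq\rangle=\langle T^Nx,JT^Nq\rangle=\langle x,Jq\rangle=\langle p,Jq\rangle.$$

Letting $q\to p$, we find that $\|Tp\|=\|p\|$ and $\langle p,JTp\rangle=\|p\|^2$. By strict convexity, $Tp=p$. Since $p$ is the weak limit of a subsequence, (b) holds, and (c) follows from (b). □

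**Remark 2.2** In the spaces considered, Theorem 2.1(c) contains the principle of Browder and Xu for mappings with a fixed point. Indeed, if $y_i\rightharpoonup p$ and $y_i-Ty_i\to0$, then $x_n=y_{i(n)}$ satisfies (1.1) when $i(n)$ grows fast enough.

**Remark 2.3** Under (H2), conclusion (c) remains true if (1.1) and $x_n\rightharpoonup p$ are assumed only as $n$ runs through the primes. Step 1 uses only that, for each $k$, the set $D$ contains infinitely many translates of some $k$-point set. For the large primes this follows from Maynard's theorem [17]. In Step 4, take an ultrafilter containing the primes and the stated progressions, which exists by Dirichlet's theorem.

In a Hilbert space, the Lyapunov functional of [2] is $\|x-y\|^2$. We therefore obtain the following.

**Corollary 2.4** *Every asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space that has a fixed point is relatively asymptotically nonexpansive in the sense of* [2], *with $\mu_n=k_n^2-1$.*

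We next consider the approximants of Lim and Xu.

**Corollary 2.5** *Let $E$, $C$ and $T$ be as in Theorem 2.1, and assume* (H1). *Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $(k_n-1)/\alpha_n\to0$. For $u\in C$ and large $n$, define $x_n$ by*

$$x_n=\alpha_nu+(1-\alpha_n)T^nx_n.$$

*Then:*

(a) *a subsequence of $\{x_n\}$ converges strongly to the unique $\bar x\in F(T)$ such that $\langle u-\bar x,J(z-\bar x)\rangle\le0$ for all $z\in F(T)$;*

(b) *$x_n\to\bar x$ in density for every $u\in C$ if and only if $P(T)=F(T)$.*

*Proof* For large $n$ we have $(1-\alpha_n)k_n<1$, so $x_n$ exists and is unique. For $z\in F(T)$, pairing $x_n-z$ with $J(x_n-z)$ gives

$$\frac{1-(1-\alpha_n)k_n}{\alpha_n}\,\|x_n-z\|^2\le\langle u-z,J(x_n-z)\rangle. \tag{2.7}$$

The coefficient on the left tends to $1$. Hence $\{x_n\}$ is bounded, and $x_n-T^nx_n=\alpha_n(u-T^nx_n)\to0$.

Suppose that $x_n\rightharpoonup p\in F(T)$ along a subsequence or an ultrafilter. Taking $z=p$ in (2.7) and using (H1), we see that the convergence is strong. Passing to the limit in (2.7) for arbitrary $z\in F(T)$ gives $\langle u-p,J(z-p)\rangle\le0$. Adding these inequalities for two solutions shows that the solution is unique. So (a) follows from Theorem 2.1(b).

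If $P(T)=F(T)$, then (2.1) shows that $x_n\to\bar x$ along every thick ultrafilter. This is convergence in density. Conversely, if $T^qu=u\neq Tu$, then $x_n=u$ for all large multiples $n$ of $q$, whereas $\bar x\ne u$. □

**Remark 2.6** Lim and Xu [7] obtain convergence of the whole sequence, in uniformly smooth spaces, under the additional hypothesis $x_n-Tx_n\to0$. Without that hypothesis, the exceptional set in Corollary 2.5(b) cannot be removed. Let $Tz=e^{i\theta}z$ on $\mathbb C$, with $\theta/\pi$ irrational, and let $\alpha_n=(n+1)^{-1/2}$. Then $P(T)=F(T)=\{0\}$ and

$$x_n=\frac{\alpha_nu}{1-(1-\alpha_n)e^{in\theta}}.$$

Infinitely many $n$ satisfy $|e^{in\theta}-1|\le2\pi/n$, and $x_n\to u$ along them.

The classical principle holds for bounded linear operators on every Banach space. Theorem 2.1 needs geometric assumptions even for linear isometries.

**Example 2.7** There are a reflexive space $Y$, a surjective linear isometry $T$ of $Y$ with $P(T)=\{0\}$, and a sequence satisfying (1.1) that converges weakly to a nonzero vector.

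Let $T$ be the shift on $c_0(\mathbb Z)$. Define $x_n(jn)=\max\{0,1-|j|/n\}$ for $j\in\mathbb Z$, and $x_n=0$ elsewhere. Then $\|x_n-T^nx_n\|_\infty=1/n$, and $x_n\to\delta_0$ pointwise.

Every sequence of translates of the $x_n$ has a subsequence that is constant or converges pointwise to a vector with at most one nonzero coordinate. Hence the closed absolutely convex hull $W$ of these translates is weakly compact. Let $\|\cdot\|_j$ be the gauge of $2^jW+2^{-j}B_{c_0}$. By [18], the space

$$Y=\Big\{y\in c_0(\mathbb Z):\ \|y\|^2=\sum_{j\ge1}\|y\|_j^2<\infty\Big\}$$

is reflexive, and $W$ is bounded in it. Since $TW=W$, the shift is a surjective isometry of $Y$, and it has no nonzero periodic point. Moreover,

$$\|x_n-T^nx_n\|_j\le\min\{2^{1-j},\,2^j/n\},$$

so (1.1) holds in $Y$. Finally, $\{x_n\}$ is bounded in the reflexive space $Y$ and converges pointwise to $\delta_0$. Hence $x_n\rightharpoonup\delta_0\ne0$ in $Y$.

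**Remark 2.8** We do not know whether Theorem 2.1 holds in every uniformly convex and uniformly smooth space, without (H1) or (H2).

## References

1. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171-174 (1972)
2. Wang, W, Song, J: Hybrid projection methods for a bifunction and relatively asymptotically nonexpansive mappings. Fixed Point Theory Appl. **2013**, Article ID 294 (2013)
3. Pisier, G: Complex interpolation between Hilbert, Banach and operator spaces. Mem. Am. Math. Soc. **208**(978) (2010)
4. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Am. Math. Soc. **74**, 660-665 (1968)
5. Xu, HK: Existence and convergence for fixed points of mappings of asymptotically nonexpansive type. Nonlinear Anal. **16**, 1139-1146 (1991)
6. Sun, Y, Guo, T, Tu, Q: A random demiclosedness principle for random asymptotically nonexpansive mappings. arXiv:2603.22764 (2026)
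7. Lim, TC, Xu, HK: Fixed point theorems for asymptotically nonexpansive mappings. Nonlinear Anal. **22**, 1345-1355 (1994)
8. Shioji, N, Takahashi, W: Strong convergence of averaged approximants for asymptotically nonexpansive mappings in Banach spaces. J. Approx. Theory **97**, 53-64 (1999)
9. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
10. Reich, S: Weak convergence theorems for nonexpansive mappings in Banach spaces. J. Math. Anal. Appl. **67**, 274-276 (1979)
11. Lafforgue, V: Un renforcement de la propriété (T). Duke Math. J. **143**, 559-602 (2008)
12. Müller, V, Tomilov, Y: Quasisimilarity of power bounded operators and Blum–Hanson property. J. Funct. Anal. **246**, 385-399 (2007)
13. Lefèvre, P, Matheron, É, Primot, A: Smoothness, asymptotic smoothness and the Blum–Hanson property. Isr. J. Math. **211**, 271-309 (2016)
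14. Cho, YJ, Zhou, H, Guo, G: Weak and strong convergence theorems for three-step iterations with errors for asymptotically nonexpansive mappings. Comput. Math. Appl. **47**, 707-717 (2004)
15. Eisner, T, Farkas, B, Haase, M, Nagel, R: Operator Theoretic Aspects of Ergodic Theory. Springer, Cham (2015)
16. Heinrich, S: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72-104 (1980)
17. Maynard, J: Small gaps between primes. Ann. Math. **181**, 383-413 (2015)
18. Davis, WJ, Figiel, T, Johnson, WB, Pełczyński, A: Factoring weakly compact operators. J. Funct. Anal. **17**, 311-327 (1974)
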